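\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kI}{\mathsf{I}}
\newcommand{\kA}{\mathsf{A}}
\newcommand{\kB}{\mathsf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cU}{\mathcal{U}}

\title{Metropolis--Hastings Dominates Iterated\\Importance Resampling by a Sharp Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting a composed language-model decoder amounts to choosing one of $M$ independent rollouts from their importance weights. Recent work shows that independence Metropolis--Hastings (MH) is never worse at this task than sampling-importance-resampling (SIR), under any convex $f$-divergence. We strengthen this comparison in two directions. First, we determine its optimal constant. If the smallest weight is at least $c$ times the largest, MH's divergence from the target is at most $(1+(M-1)c)(1-c)^{M-1}$ times SIR's. Second, we extend it, again with optimal constants, to every schedule of iterated SIR, Barker, and multiple-try updates, and to particle independent MH. Iterated SIR was previously covered for only two iterations. The extension rests on a comparison theorem for products of reversible kernels in which the slower chain need not be stochastically monotone. The results hold on arbitrary measurable spaces, and the case $c=0$ allows unbounded weights.
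\end{abstract}

\section{Introduction}\label{sec:introduction}

Policies trained for different rewards can be combined at inference time by taking a weighted geometric average of their next-token probabilities. The resulting decoder $q$ generally differs from the intended target $p$, the geometric average over complete responses. The discrepancy is observable, however. Every rollout $y$ comes with a weight $\rho(y)$ such that
\begin{equation}\label{eq:target}
    p(dy)=\frac{\rho(y)\,q(dy)}{Z},\qquad Z=\E_q\rho,
\end{equation}
where $Z$ is unknown. A correction draws $M$ rollouts and uses their weights to return one.

Let $H_M$ be the output law of independence Metropolis--Hastings (MH) and $S_M$ that of sampling-importance-resampling (SIR). \citet[Theorem~1]{kurennoy2026} prove, on finite response spaces, that
\begin{equation}\label{eq:known}
    D_f(H_M\|p)\le D_f(S_M\|p)
\end{equation}
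for every $M$ and every convex $f$-divergence. \citet{shin2026} obtain the same inequality on general spaces for their uniform race, whose output law is $H_M$.

Inequality~\eqref{eq:known} leaves two questions. It does not say how much of SIR's error MH removes. It also does not cover a standard way of reducing that error, which is to split the budget into blocks and iterate the resampling step \citep{andrieu2010,cardoso2022}. \citet[Theorem~4]{kurennoy2026} treat block schedules, but permit iterated SIR (i-SIR) only in the first block and in one other. The obstacle is that i-SIR destroys the monotonicity on which their argument depends.

We answer both questions. Our main result is that \emph{MH dominates every schedule of i-SIR and multiple-try updates with the same budget, under every convex $f$-divergence, by an explicit factor that cannot be improved.} Specifically:

\begin{enumerate}
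    \item We find the \textbf{optimal comparison constant for every schedule} (Theorem~\ref{thm:main}). For ordinary SIR it is exponentially small in $M$ on each finite instance. We also find the optimal constant for particle independent MH (Proposition~\ref{prop:particle}).

    \item We prove a \textbf{comparison theorem for chains that are not stochastically monotone} (Theorem~\ref{thm:comparison}). It turns the Peskun orderings of \citet{bertholom2026} into orderings of the output laws at every iteration. It also shows that MH is the best monotone acceptance rule at every budget (Corollary~\ref{cor:hierarchy}).

    \item For policy composition, we obtain a \textbf{nonasymptotic bound on the ratio of objective gaps} in terms of policy disagreement and response length (Corollary~\ref{cor:objective}).
\end{enumerate}

\section{Correcting a proposal with blocks of rollouts}\label{sec:setup}

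An \emph{instance} is a probability law $q$ on a measurable space and a measurable weight $\rho$ with values in $(0,\infty)$ and $Z<\infty$. The target is~\eqref{eq:target}. For $c\in[0,1)$, the instance has \emph{weight ratio at least $c$} if
\[
    \rho(x)\ge c\,\rho(y)\qquad\text{for all }x,y.
\]
Every instance satisfies this with $c=0$, and every finite instance satisfies it with some $c>0$. For $\mu\ll p$ and a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, we set $f(0)=f(0+)$ and $D_f(\mu\|p)=\E_pf(d\mu/dp)\in[0,\infty]$.

\paragraph{Blocks.}
A block updates the current response $x$ using $k\ge1$ fresh rollouts $Y_1,\ldots,Y_k\sim q$. Write $R_j=\rho(Y_j)$ and $\Sigma_k=R_1+\cdots+R_k$, with $\Sigma_0=0$, and let $\Sigma'_{k-1}$ be an independent copy of $\Sigma_{k-1}$. We consider three standard blocks.
\begin{itemize}
    \item The \emph{i-SIR block} $\kI_k$ returns one of $x,Y_1,\ldots,Y_k$ with probability proportional to its weight \citep{andrieu2010}. The case $k=1$ is the rule of \citet{barker1965}.
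    \item The \emph{recycled multiple-try block} $\kA_k$ picks $J\in\{1,\ldots,k\}$ with probability $R_J/\Sigma_k$ and accepts $Y_J$ with probability $\min\{1,\Sigma_k/(\Sigma_k-R_J+\rho(x))\}$ \citep{yang2023}.
    \item The \emph{original multiple-try block} $\kB_k$ picks $J$ in the same way and accepts with probability $\min\{1,\Sigma_k/(\Sigma'_{k-1}+\rho(x))\}$ \citep{liu2000}. We do not charge it for its $k-1$ extra draws.
\end{itemize}
Each block has the form
\begin{equation}\label{eq:kernel}
    P(x,dy)=\kappa(\rho(x),\rho(y))\,p(dy)+\gamma(x)\,\delta_x(dy),
    \qquad \kappa\ge0,\quad\gamma\ge0.
\end{equation}
Indeed, put $\psi_k(t)=kZ\,\E[(t+\Sigma_{k-1})^{-1}]$. Summing over the $k$ possible positions of the accepted rollout gives the known formulas \citep{yang2023,kurennoy2026,bertholom2026}
\begin{equation}\label{eq:densities}
\begin{gathered}
    \kappa_{\kI_k}(r,s)=\psi_k(r+s),\qquad
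    \kappa_{\kA_k}(r,s)=\psi_k(r\vee s),\\
    \kappa_{\kB_k}(r,s)=\E\frac{kZ}{(r+\Sigma'_{k-1})\vee(s+\Sigma_{k-1})}.
\end{gathered}
\end{equation}
These functions are symmetric, so all three blocks are $p$-reversible.

\paragraph{Schedules.}
A \emph{schedule} is a fixed sequence $P_1,\ldots,P_n$ of blocks, of any types and any sizes $k_1,\ldots,k_n$. Started from one rollout, it has output law $\nu=qP_1\cdots P_n$ and budget $M=1+\sum_jk_j$. The MH kernel is $K=\kA_1$, so $H_M=qK^{M-1}$. Ordinary SIR is the one-block schedule $S_M=q\kI_{M-1}$, and $dS_M/dp=\psi_M(\rho)$.

\section{Theoretical analysis of block corrections}\label{sec:theory}

\subsection{Sharp dominance of MH over every schedule}

For integers $k\ge0$, define
\[
    \theta_k(c)=(1+kc)(1-c)^k.
\]
We have $0<\theta_k(c)\le(1-c^2)^k\le1$. Assign the factor $\theta_k(c)$ to the block $\kI_k$, and the factor $\theta_{k-1}(c)$ to each of $\kA_k$ and $\kB_k$.

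\begin{theorem}[Sharp finite-budget dominance]\label{thm:main}
Fix $c\in[0,1)$ and a schedule with budget $M$, and let $\Theta$ be the product of the factors of its blocks. On every instance with weight ratio at least $c$, the output law $\nu$ of the schedule satisfies
\begin{equation}\label{eq:main}
    D_f(H_M\|p)\le D_f\bigl(\Theta\nu+(1-\Theta)p\,\big\|\,p\bigr)\le\Theta\,D_f(\nu\|p)
\end{equation}
for every convex $f$-divergence. In particular,
\begin{equation}\label{eq:sir}
    D_f(H_M\|p)\le\bigl(1+(M-1)c\bigr)(1-c)^{M-1}\,D_f(S_M\|p).
\end{equation}
The constant is optimal for every schedule and every $c$. Over such instances with $\nu\ne p$,
\begin{equation}\label{eq:sharp}
    \sup\frac{\|H_M-p\|_{\rm TV}}{\|\nu-p\|_{\rm TV}}=\Theta,
    \qquad
    \sup\frac{\chi^2(H_M\|p)}{\chi^2(\nu\|p)}=\Theta^2.
\end{equation}
\end{theorem}
\begin{proof}[Proof idea]
We modify each block of factor $\theta$ so that, with probability $1-\theta$, it returns an exact draw from $p$. A symmetrization over $k+1$ rollouts shows that even this modified block climbs above a weight threshold no more often than $k$ MH updates do. Theorem~\ref{thm:comparison} below carries that inequality through the whole schedule. Appendix~\ref{app:main} gives the full proof.
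\end{proof}

The first inequality in~\eqref{eq:main} has an operational meaning: MH remains at least as good when the competitor's output is replaced by an exact target sample with probability $1-\Theta$. Setting $c=0$ in~\eqref{eq:sir} recovers~\eqref{eq:known}. Setting $c=0$ in~\eqref{eq:main} removes both the schedule restriction and the finiteness assumption from Theorem~4 of \citet{kurennoy2026}. Table~\ref{tab:factors} lists the main special cases.

\begin{table}[t]
\centering
\caption{\textbf{Optimal comparison constants.} The last column takes $c=1/2$ and $M=9$, with $(n,k)=(4,2)$ for i-SIR and multiple-try and $(n,k)=(3,3)$ for particle MH.}
\label{tab:factors}
\smallskip
\begin{tabular}{llll}
\toprule
Competitor & Budget & Constant $\Theta$ & Example\\
\midrule
Ordinary SIR & $M$ & $(1+(M-1)c)(1-c)^{M-1}$ & $5/256$\\
i-SIR, $n$ blocks & $1+nk$ & $(1+kc)^n(1-c)^{nk}$ & $1/16$\\
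Barker chain & $M$ & $(1-c^2)^{M-1}$ & $(3/4)^8$\\
Multiple-try, $n$ blocks & $1+nk$ & $(1+(k-1)c)^n(1-c)^{n(k-1)}$ & $(3/4)^4$\\
Particle MH, $n$ pools & $nk$ & $(1+(k-1)c)^n(1-c)^{n(k-1)}$ & $1/8$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison without stochastic monotonicity}\label{sec:comparison}

We order responses by weight. A function $u$ is \emph{increasing} if $\rho(x)\le\rho(y)$ implies $u(x)\le u(y)$, and \emph{decreasing} if $-u$ is increasing. An \emph{upper set} is a set with an increasing indicator. It has the form $\{\rho>t\}$ or $\{\rho\ge t\}$, so any two upper sets are comparable by inclusion. We write $\nu\preceq\mu$ if $\nu(U)\le\mu(U)$ for all upper sets $U$.

A kernel is stochastically monotone if it preserves increasing functions. Comparisons between monotone reversible kernels pass to their products \citep{fill2013}. The i-SIR block is not monotone: by~\eqref{eq:densities}, its probability of entering an upper set from outside \emph{falls} as the current weight rises. We use this property in place of monotonicity.

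Call a Markov kernel \emph{tapered} if it has the form~\eqref{eq:kernel} with $\kappa$ symmetric and nonincreasing in each argument. All three blocks are tapered. For an upper set $U$, let $\mathcal C_U$ be the set of bounded increasing functions that are constant on $U^c$. Call a Markov kernel \emph{nested} if it is $p$-reversible and maps each $\mathcal C_U$ into itself. Both $\kA_k$ and $K^k$ are nested (Lemma~\ref{lem:nested}).

\begin{theorem}[From one block to every schedule]\label{thm:comparison}
Let $P_1,\ldots,P_n$ be tapered and $L_1,\ldots,L_n$ be nested. Suppose that
\begin{equation}\label{eq:upward}
    P_j(x,U)\le L_j(x,U)
    \qquad\text{for all $j$, all upper sets $U$, and all $x\notin U$.}
\end{equation}
If $d\mu/dp$ is decreasing, as it is for $\mu=q$, then $\mu P_1\cdots P_n\preceq\mu L_1\cdots L_n$, and
\[
    D_f(\mu L_1\cdots L_n\|p)\le D_f(\mu P_1\cdots P_n\|p)
\]
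for every convex $f$-divergence.
\end{theorem}
\begin{proof}[Proof idea]
We prove two inequalities together by induction. One concerns a single starting point outside $U$, and the other a decreasing initial density. A row of a tapered kernel is a decreasing density plus a holding term, so the two inequalities at length $n-1$ give the first at length $n$. Reversing time then gives the second. See Appendix~\ref{app:comparison}.
\end{proof}

\begin{corollary}[Finite-time Peskun orderings]\label{cor:hierarchy}
Let $d\mu/dp$ be decreasing. The following hold for all $n,k\ge1$ and every convex $f$-divergence.
\begin{enumerate}
    \item[(i)] $D_f(\mu K^{nk}\|p)\le D_f(\mu\kA_k^n\|p)\le\min\{D_f(\mu\kI_k^n\|p),\,D_f(\mu\kB_k^n\|p)\}$.
    \item[(ii)] Let $P_j$ accept one fresh rollout $y$ with probability $\alpha_j(\rho(y)/\rho(x))$, where $\alpha_j:(0,\infty)\to[0,1]$ is nondecreasing and $\alpha_j(t)=t\alpha_j(1/t)$. Then $D_f(\mu K^n\|p)\le D_f(\mu P_1\cdots P_n\|p)$.
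\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:corollaries}.
\end{proof}

These conclusions do not follow from the off-diagonal ordering of \citet{peskun1973} alone. Appendix~\ref{app:limits} gives two valid but nonmonotone acceptance rules for which (ii) fails.

\subsection{Particle independent MH}

Particle independent MH draws $n$ pools of $k$ independent rollouts. It runs MH over the pools, weighting each by its total weight, and applies SIR to the final pool \citep{andrieu2010,deligiannidis2024}. Let $G_{k,n}$ be its output law, so that $G_{M,1}=S_M$ and $G_{1,M}=H_M$. Because the sampler remembers the weight of the current pool, it is not a schedule in our sense.

\begin{proposition}[Sharp dominance over particle MH]\label{prop:particle}
Let $k\ge2$ and $n\ge1$. On every instance with weight ratio at least $c$, and for every convex $f$-divergence,
\[
    D_f(H_{nk}\|p)\le\theta_{k-1}(c)^n\,D_f(S_k\kA_k^{n-1}\|p)\le\theta_{k-1}(c)^n\,D_f(G_{k,n}\|p).
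\]
For total variation, the constant relating $H_{nk}$ to $G_{k,n}$ is optimal.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:particle}.
\end{proof}

Thus, among all ways of dividing a fixed budget into equal pools, pools of size one minimize every $f$-divergence.

\subsection{Objective gaps in policy composition}

Consider policies $\pi_i$ on a common finite support tree of depth $T$, with weights $w_i\ge0$ summing to $1$. At prefix $h$, the local decoder divides $\prod_i\pi_i(v\mid h)^{w_i}$ by its sum $z(h)\le1$ over tokens $v$. The target is $p\propto\prod_i\pi_i^{w_i}$, and~\eqref{eq:target} holds with $\rho=\prod_tz(h_t)$. The consensus objective $J(\mu)=-\sum_iw_i\KL(\mu\|\pi_i)$ satisfies $J(p)-J(\mu)=\KL(\mu\|p)$ \citep[Section~2]{kurennoy2026}.

\begin{corollary}[Ratio of objective gaps]\label{cor:objective}
In Theorem~\ref{thm:main}, if $c>0$, then
\[
    \KL(H_M\|p)\le\min\{\Theta,\Theta^2/c\}\,\KL(\nu\|p).
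\]
If $|\log\pi_i(v\mid h)-\log\pi_j(v\mid h)|\le\delta$ for some $\delta>0$, all $i,j$, and all allowed transitions, then one may take $c=e^{-T\delta^2/2}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:corollaries}.
\end{proof}

For ordinary SIR, $\Theta\le M(1-c)^{M-1}$, and therefore
\[
    J(p)-J(H_M)\le M^2e^{T\delta^2/2}\left(\frac{T\delta^2}{2}\right)^{2M-2}\bigl[J(p)-J(S_M)\bigr].
\]
Theorem~2 of \citet{kurennoy2026} gives the order $\delta^{4M-4}$ for this ratio as $\delta\to0$ on a fixed tree. The bound above has the same order and holds for every $\delta$ and every tree.

\section{Related work}\label{sec:literature}

\paragraph{Finite-budget dominance.}
The closest results are those of \citet{kurennoy2026} and \citet{shin2026}. Both establish~\eqref{eq:known} with constant $1$. The former also prove strictness for total variation and strictly convex $f$, and dominance over restricted schedules. The latter exhibit a binary instance with an exponential separation. Inequality~\eqref{eq:sir} gives such a separation whenever the weights are bounded above and away from zero. \citet{deligiannidis2024} compare the bias rates of SIR, MH, and particle MH under moment conditions.

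\paragraph{Samplers with several proposals.}
\citet{andrieu2018} study uniform ergodicity of i-SIR. \citet{yang2023} compute the worst-start convergence rate of $\kA_k$ and show that it is no better than that of $K^k$. \citet{bertholom2026} prove that $\kA_k$ dominates $\kI_k$ and $\kB_k$ in the Peskun order and compute their worst-start rates. These comparisons concern asymptotic variances, spectral gaps, and the least favorable initial state. Ours concern the law actually returned after initialization from the proposal.

\paragraph{Comparison inequalities.}
The use of stochastic order and decreasing densities to compare chains at every time is due to \citet{peres2013} and \citet{fill2013}. The product theorem of Fill and Kahn assumes that the kernels of both chains are stochastically monotone, and they remove this assumption for symmetric birth-and-death chains by a separate argument. Theorem~\ref{thm:comparison} establishes their comparison relation for a different nonmonotone class.

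\section{Conclusion}\label{sec:conclusion}

No fixed arrangement of a rollout budget into i-SIR or multiple-try blocks yields a better output law than MH, and we have determined the exact factor that MH is guaranteed to gain. This factor is close to $1$ when $Mc$ is small, as can happen for long responses. By~\eqref{eq:sharp}, no bound valid for all $f$ and based only on $c$ can avoid this. We do not claim that the KL constant in Corollary~\ref{cor:objective} is optimal. The results also do not cover weight-dependent schedules, replica exchange, or resampling of partial responses.

\appendix
\section{Proofs of the main results}\label{app:proofs}

We first collect three auxiliary facts. We then prove the comparison theorem and a sharp inequality for one block, and combine them to obtain Theorem~\ref{thm:main}. Throughout, $\langle g,u\rangle=\int gu\,dp$, and empty products equal $1$.

\subsection{Auxiliary facts}\label{app:auxiliary}

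Finite-space versions of these facts appear in \citet{kurennoy2026}, and Lemma~\ref{lem:density} goes back to \citet{smith1996}. We include proofs for general spaces.

\begin{lemma}[From weight order to divergence order]\label{lem:divergence}
If $\mu,\nu\ll p$, $\nu\preceq\mu$, and $d\mu/dp$ is decreasing, then $D_f(\mu\|p)\le D_f(\nu\|p)$ for every convex $f$-divergence.
\end{lemma}
\begin{proof}
Let $h$ and $g$ be the densities of $\mu$ and $\nu$. For $s>0$, the set $A=\{h>s\}$ is the complement of an upper set. Hence
\[
    \E_p(h-s)_+=\mu(A)-sp(A)\le\nu(A)-sp(A)\le\E_p(g-s)_+.
\]
Both densities have mean $1$, so also $\E_p(s-h)_+\le\E_p(s-g)_+$. If $m\ge0$ is the second-derivative measure of $f$, then for $t\ge0$,
\[
    f(t)=f'_+(1)(t-1)+\int_{(0,1]}(s-t)_+\,m(ds)+\int_{(1,\infty)}(t-s)_+\,m(ds).
\]
Tonelli's theorem completes the proof.
\end{proof}

\begin{lemma}[Nested kernels]\label{lem:nested}
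The kernels $\kA_k$ and $K^k$ are nested. If $U$ is an upper set and $x\notin U$, then $K^k(x,U)=H_k(U)$.
\end{lemma}
\begin{proof}
The function $b=\psi_k(\rho)$ is decreasing and $\int b\,dp=1$. For $u\in\mathcal C_U$,
\begin{align*}
    \kA_ku(x)&=u(x)+\int\min\{b(x),b(y)\}\,(u(y)-u(x))\,p(dy)\\
    &=\int ub\,dp+\int(b(y)-b(x))_+\,(u(x)-u(y))_+\,p(dy).
\end{align*}
The last integral is increasing in $x$. It vanishes on $U^c$, where $u$ takes its minimum. Thus $\kA_k$ is nested, and so are the powers of $K=\kA_1$. For $k=1$, the display gives $Ku=\int u\,dq$ on $U^c$. Applying this to $u=K^{k-1}\one_U$ proves the final claim.
\end{proof}

\begin{lemma}[Density of MH]\label{lem:density}
Let $R=\rho(Y)$ for $Y\sim q$, and put $\phi(u)=\E(1-uR)_+$. Then
\[
    \frac{dH_k}{dp}=F_k(1/\rho),\qquad F_k(v)=kZ\int_0^v\phi(u)^{k-1}\,du.
\]
\end{lemma}
\begin{proof}
For $k=1$, this is $dq/dp=Z/\rho$. Assume the formula for $k$. By reversibility, the density of $H_{k+1}$ at a response of weight $1/v$ is
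\[
    F_k(v)\phi(v)+\E[\min\{1,vR\}F_k(1/R)].
\]
This expression is locally Lipschitz in $v\ge0$ and vanishes at $0$. Since $\phi'(u)=-\E[R\one\{uR<1\}]$ almost everywhere and $\phi(\infty)=0$, its derivative is almost everywhere
\[
    kZ\phi(v)^k+\E\bigl[R\one\{vR<1\}(F_k(1/R)-F_k(v))\bigr]
    =kZ\phi(v)^k-kZ\int_v^\infty\phi^{k-1}\phi'\,du,
\]
which equals $(k+1)Z\phi(v)^k=F'_{k+1}(v)$.
\end{proof}

\subsection{Time reversal and proof of Theorem~\ref{thm:comparison}}\label{app:comparison}

Write $\bP=P_1\cdots P_n$ and $\bL=L_1\cdots L_n$. We prove that, for every upper set $U$,
\begin{align}
    \bP\one_U(x)&\le\bL\one_U(x)&&\text{for all }x\notin U,\label{eq:pointwise}\\
    \langle g,\bP\one_U\rangle&\le\langle g,\bL\one_U\rangle&&\text{for all decreasing }g\ge0\text{ in }L^1(p).\label{eq:integrated}
\end{align}
The proof is by induction on $n$, simultaneously for \emph{all} sequences of $n$ pairs $(P_j,L_j)$ satisfying the hypotheses. For $n=0$, both statements are equalities. Assume both for length $n-1$.

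\paragraph{Step 1: Prove the pointwise inequality.}
Put $u=P_2\cdots P_n\one_U$ and $v=L_2\cdots L_n\one_U$, and fix $x\notin U$. Write $P_1$ in the form~\eqref{eq:kernel}. Since $P_1$ is tapered, $g_x=\kappa(\rho(x),\rho(\cdot))$ is nonnegative, decreasing, and integrable. The two induction hypotheses give
\[
    P_1u(x)=\langle g_x,u\rangle+\gamma(x)u(x)
    \le\langle g_x,v\rangle+\gamma(x)v(x)=P_1v(x).
\]
The kernels $L_j$ are nested, so $v\in\mathcal C_U$. In particular, $v$ takes its minimum $\eta$ at $x$, and
\[
    v=\eta+\int_\eta^1\one_{\{v>s\}}\,ds.
\]
Each set in this integral is an upper set that does not contain $x$. Hypothesis~\eqref{eq:upward} therefore gives $P_1v(x)\le L_1v(x)$. This proves~\eqref{eq:pointwise} for every sequence of length $n$.

\paragraph{Step 2: Reverse the schedule.}
Since $g=\int_0^\infty\one_{\{g>s\}}\,ds$, it suffices to prove~\eqref{eq:integrated} for $g=\one_{V^c}$ with $V$ an upper set. If $U\subseteq V$, we integrate~\eqref{eq:pointwise} over $V^c\subseteq U^c$.

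Otherwise $V\subseteq U$. By reversibility, the adjoints are $\bP^*=P_n\cdots P_1$ and $\bL^*=L_n\cdots L_1$. Stationarity of $p$ gives
\[
    \langle\one_{V^c},\bP\one_U\rangle
    =p(U)-\langle\bP^*\one_V,\one_U\rangle
    =p(U)-p(V)+\langle\one_{U^c},\bP^*\one_V\rangle,
\]
and the same identity holds for $\bL$. The reversed sequence also satisfies the hypotheses. By Step~1, $\bP^*\one_V\le\bL^*\one_V$ on $V^c$, which contains $U^c$. This proves~\eqref{eq:integrated} and closes the induction.

\paragraph{Step 3: Compare divergences.}
Taking $g=d\mu/dp$ in~\eqref{eq:integrated} gives $\mu\bP\preceq\mu\bL$. These laws have densities $\bP^*g$ and $\bL^*g$. For each upper set $V$, the function $\bL^*\one_{V^c}=1-\bL^*\one_V$ is decreasing. Integrating over the level sets of $g$ shows that $\bL^*g$ is decreasing, so Lemma~\ref{lem:divergence} applies.\qed

\subsection{The one-block inequality}\label{app:block}

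\begin{lemma}[Upward moves of one block]\label{lem:block}
Suppose that the weight ratio is at least $c$. Let $P\in\{\kI_k,\kA_k,\kB_k\}$ have factor $\theta$. For every upper set $U$ and every $x\notin U$,
\begin{equation}\label{eq:block}
    p(U)-H_k(U)\le\theta\,[\,p(U)-P(x,U)\,].
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:densities}, $\kB_k(x,U)\le\int_U\psi_k(\rho)\,dp=\kA_k(x,U)$. It is therefore enough to treat $\kA_k$ and $\kI_k$. For these blocks,
\begin{equation}\label{eq:entry}
    P(x,U)=\E\frac{\sum_{j=1}^kR_j\one_U(Y_j)}{a+\Sigma_k},
    \qquad
    a=\begin{cases}0,&P=\kA_k,\\ \rho(x),&P=\kI_k.\end{cases}
\end{equation}

\paragraph{Step 1: Express both errors using one pool.}
Take $k+1$ iid rollouts $Y_0,\ldots,Y_k$ with weights $R_0,\ldots,R_k$. Put $\cU=\{j:Y_j\in U\}$ and $D=a+\sum_{l=0}^kR_l$. We have $(k+1)Zp(U)=\E\sum_{j\in\cU}R_j$. Each $R_i$ has mean $Z$ and is independent of the other $k$ rollouts, to which we apply~\eqref{eq:entry}. Thus
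\[
    (k+1)Z\,[p(U)-P(x,U)]
    =\E\sum_{j\in\cU}R_j\Bigl(1-\sum_{i\ne j}\frac{R_i}{D-R_i}\Bigr).
\]
Substitute $1=(a+\sum_{i\ne j}R_i)/(D-R_j)$. The pair $(i,j)$ then contributes $R_iR_j(R_j-R_i)/[(D-R_i)(D-R_j)]$. This is antisymmetric, so pairs with both indices in $\cU$ cancel, and
\begin{equation}\label{eq:X}
\begin{gathered}
    (k+1)Z\,[p(U)-P(x,U)]=\E\sum_{j\in\cU}X_j,\\
    X_j=\frac{R_j}{D-R_j}\Bigl(a+\sum_{i\notin\cU}R_i\frac{R_j-R_i}{D-R_i}\Bigr).
\end{gathered}
\end{equation}
Every $X_j$ is nonnegative because $U$ is an upper set.

For MH, write $p(U)-H_k(U)=p(U)H_k(U^c)-p(U^c)H_k(U)$. By Lemma~\ref{lem:density}, this equals
\[
    kZ\int_{U^c}\int_U\int_{1/\rho(y')}^{1/\rho(y)}\phi(u)^{k-1}\,du\,p(dy')\,p(dy).
\]
Represent $y,y'$ by two members of the pool using $p=q\rho/Z$, and represent $\phi^{k-1}$ by the other $k-1$. Averaging over the $(k+1)k$ ordered pairs gives
\begin{equation}\label{eq:N}
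\begin{gathered}
    (k+1)Z\,[p(U)-H_k(U)]=\E\sum_{j\in\cU}N_j,\\
    N_j=\sum_{i\notin\cU}R_iR_j\int_{1/R_j}^{1/R_i}\prod_{l\ne i,j}(1-uR_l)_+\,du.
\end{gathered}
\end{equation}
It suffices to prove $N_j\le\theta X_j$ for every realized pool and every $j\in\cU$.

\paragraph{Step 2: Reduce to the largest weight.}
If $R_l\ge R_j$ for some $l\ne j$, then $l\in\cU$ and every integrand in $N_j$ vanishes. We may thus assume that $R_j$ is the unique maximum. Both $N_j$ and $X_j$ are homogeneous of degree one in $(a,R_0,\ldots,R_k)$, so we rescale to $R_j=1$. Label the other weights $r_1,\ldots,r_k\in[c,1)$, and let $Q$ index those whose rollouts lie outside $U$. Every weight indexed by $Q$ is smaller than every other weight. After rescaling, $a=0$ for $\kA_k$ and $a\ge c$ for $\kI_k$.

Put $\sigma=\sum_ir_i$, $r_*=\max_ir_i$, and $D_i=1+a+\sigma-r_i$. Then
\begin{align*}
    N_j&=\sum_{i\in Q}r_im_i,
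    &m_i&=\int_1^{1/r_*}\prod_{l\ne i}(1-ur_l)\,du,\\
    X_j&=\frac{a+\sum_{i\in Q}r_ie_i}{a+\sigma},
    &e_i&=\frac{1-r_i}{D_i}=1-\frac{a+\sigma}{D_i}.
\end{align*}

\paragraph{Step 3: Remove the dependence on $U$.}
If $r_i\le r_l$, then $m_i\le m_l$ and $e_i\ge e_l$. With weights $r_i$, the average of $m_i$ over $Q$ is therefore at most its average over all indices, and the reverse holds for $e_i$. The full sums are
\[
    \sum_ir_im_i=\Bigl[-\prod_l(1-ur_l)\Bigr]_{u=1}^{1/r_*}=\prod_l(1-r_l),
    \qquad
    \frac{a+\sum_ir_ie_i}{a+\sigma}=\Phi:=1-\sum_i\frac{r_i}{D_i}.
\]
With $\lambda=\sum_{i\in Q}r_i/\sigma\in[0,1]$, we obtain $N_j\le\lambda\prod_l(1-r_l)$ and $X_j\ge\lambda\Phi$. It remains to show that
\begin{equation}\label{eq:scalar}
    \frac{\Phi}{\prod_l(1-r_l)}\ge\frac1\theta.
\end{equation}

\paragraph{Step 4: Move all weights to the boundary.}
Regard the left side of~\eqref{eq:scalar} as a function of $a\ge0$ and $r\in[0,1)^k$. It is nondecreasing in $a$. Its derivative in $r_i$ has the sign of $\Phi+(1-r_i)\partial_i\Phi$. Since $\partial_i\Phi=-1/D_i+\sum_{l\ne i}r_l/D_l^2$,
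\[
    \Phi+(1-r_i)\partial_i\Phi
    =\frac a{D_i}+\sum_{l\ne i}r_l\Bigl(\frac1{D_i}-\frac{D_l-1+r_i}{D_l^2}\Bigr).
\]
The nonnegative numbers $D_i$ and $D_l-1+r_i$ have sum $2D_l-(1-r_l)\le2D_l$, so their product is at most $D_l^2$. Every term in the display is thus nonnegative. We may therefore lower each $r_i$ to $c$, where the left side of~\eqref{eq:scalar} equals
\[
    \frac{1+a-c}{(1+a+(k-1)c)\,(1-c)^k}.
\]
This is $1/\theta_{k-1}(c)$ at $a=0$ and $1/\theta_k(c)$ at $a=c$, which proves~\eqref{eq:scalar} for both blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The inequality.}
Let $\Pi(x,\cdot)=p$, and let $\vartheta_j\in(0,1]$ be the factor of block $P_j$. The kernel
\[
    \widetilde P_j=\vartheta_jP_j+(1-\vartheta_j)\Pi
\]
is tapered, with $\widetilde\kappa_j=\vartheta_j\kappa_j+1-\vartheta_j$. For an upper set $U$ and $x\notin U$, Lemmas~\ref{lem:block} and~\ref{lem:nested} give
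\[
    \widetilde P_j(x,U)=p(U)-\vartheta_j[p(U)-P_j(x,U)]\le H_{k_j}(U)=K^{k_j}(x,U).
\]
Theorem~\ref{thm:comparison} thus applies with $L_j=K^{k_j}$ and $\mu=q$, for which $qL_1\cdots L_n=H_M$. Because $P_j\Pi=\Pi P_j=\Pi^2=\Pi$,
\[
    q\widetilde P_1\cdots\widetilde P_n=\Theta\nu+(1-\Theta)p.
\]
This proves the first inequality in~\eqref{eq:main}. The second follows from convexity and $f(1)=0$. The one-block schedule $\kI_{M-1}$ gives~\eqref{eq:sir}.

\paragraph{Optimality.}
The middle term of~\eqref{eq:main} equals $\Theta\|\nu-p\|_{\rm TV}$ for total variation and $\Theta^2\chi^2(\nu\|p)$ for chi-square divergence. This gives the upper bounds in~\eqref{eq:sharp}.

For the lower bounds, let $c>0$ and take two responses with $\rho=(c,1)$ and $q=(1-\epsilon,\epsilon)$. On this space, a block equals $(1-\kappa)\,\mathrm{Id}+\kappa\Pi$ with $\kappa=\kappa(c,1)$, and $K$ has $\kappa=Z$. Hence
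\[
    \nu-p=(q-p)\prod_j\bigl(1-\kappa_j(c,1)\bigr),\qquad
    H_M-p=(q-p)(1-Z)^{M-1}.
\]
As $\epsilon\downarrow0$, we have $Z\to c$ and $\Pr\{\Sigma_{k-1}=(k-1)c\}\to1$. By~\eqref{eq:densities},
\[
    1-\kappa(c,1)\longrightarrow
    \begin{cases}
        1/(1+kc)&\text{for }\kI_k,\\
        (1-c)/(1+(k-1)c)&\text{for }\kA_k\text{ and }\kB_k.
    \end{cases}
\]
In every case, $(1-Z)^k/(1-\kappa(c,1))$ tends to the factor of the block. Thus $H_M-p=\Theta_\epsilon(\nu-p)$ with $\Theta_\epsilon\to\Theta$, and $\nu\ne p$ for small $\epsilon$. This proves~\eqref{eq:sharp} for $c>0$. All these instances have weight ratio at least $0$, so letting $c\downarrow0$ settles the remaining case.\qed

\subsection{Proof of Proposition~\ref{prop:particle}}\label{app:particle}

We adapt the threshold representation of \citet{shin2026} and \citet{kurennoy2026} from single rollouts to pools. Let $p_\lambda=p(\cdot\mid\rho<\lambda)$ whenever $p(\rho<\lambda)>0$. For an upper set $U$, the probability $p_\lambda(U)=(1-p(U^c)/p(\rho<\lambda))_+$ is nondecreasing in $\lambda$.

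\paragraph{A threshold for each pool.}
For one pool, let $W$ be its total weight and $Y$ its SIR selection. Given both, draw $V$ uniformly from $(0,1/W)$. Set $\Sigma=W-\rho(Y)$ and $\Lambda=1/V-\Sigma$. Summing over the selected position shows that $(Y,\Sigma,V)$ has law
\begin{equation}\label{eq:joint}
    kZ\,\one\{\rho(y)<1/v-t\}\,p(dy)\,\Pr(\Sigma_{k-1}\in dt)\,dv,\qquad v>0.
\end{equation}
Consequently $Y\sim p_\Lambda$ given $(\Sigma,V)$, and $S_k=\E p_\Lambda$.

Put $\bar\phi(v)=\E(1-vW)_+=\Pr(V>v)$. Lemma~\ref{lem:density}, applied to the proposal $q^{\otimes k}$ and weight $W$, shows that the final pool has density $nW\int_0^{1/W}\bar\phi(v)^{n-1}\,dv$ with respect to $q^{\otimes k}$. Hence
\begin{equation}\label{eq:particle-law}
    G_{k,n}(U)=\E\bigl[n\bar\phi(V)^{n-1}\one_U(Y)\bigr]
    =\E\bigl[n\bar\phi(V)^{n-1}p_\Lambda(U)\bigr].
\end{equation}
Take $n$ independent copies of $(V,\Lambda)$ and let $i^*$ minimize $V_i$. Ties have probability zero, so
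\[
    G_{k,n}(U)=\E\,p_{\Lambda_{i^*}}(U)\le\E\,p_{\max_i\Lambda_i}(U).
\]

\paragraph{Identification with multiple-try updates.}
Following \citet[Appendix~B.1]{kurennoy2026}, let $E_\lambda$ be the kernel that redraws from $p_\lambda$ when $\rho(x)<\lambda$ and otherwise stays at $x$. Its average over $\Lambda$ has the form~\eqref{eq:kernel}. For $r=\rho(x)$ and $s=\rho(y)$, formula~\eqref{eq:joint} gives
\[
    \kappa(r,s)=\E\frac{\one\{r\vee s<\Lambda\}}{p(\rho<\Lambda)}
    =kZ\,\E\int_0^\infty\one\{r\vee s<1/v-\Sigma_{k-1}\}\,dv=\psi_k(r\vee s).
\]
The cancellation is valid for $p$-almost every $y$, since then $p(\rho<\lambda)>0$ for all $\lambda>\rho(y)$. The averaged kernel is therefore $\kA_k$. Since $p_\lambda E_{\lambda'}=p_{\lambda\vee\lambda'}$, we obtain
\[
    G_{k,n}\preceq\E\,p_{\max_i\Lambda_i}=S_k\kA_k^{n-1}.
\]
A mixture of the laws $p_\lambda$ has a decreasing density, so Lemma~\ref{lem:divergence} gives the second inequality of the proposition. The first is Theorem~\ref{thm:main} for the schedule $\kI_{k-1},\kA_k,\ldots,\kA_k$, which has budget $nk$ and $\Theta=\theta_{k-1}(c)^n$.

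\paragraph{Optimality.}
Use the two-response instance of Appendix~\ref{app:main}, with $U=\{\rho=1\}$. As $\epsilon\downarrow0$, $\bar\phi(v)\to(1-kcv)_+$. Equations~\eqref{eq:joint} and~\eqref{eq:particle-law} give
\[
    1-\frac{G_{k,n}(U)}{p(U)}\longrightarrow
    1-nkc\int_0^{1/(1+(k-1)c)}(1-kcv)^{n-1}\,dv
    =\Bigl(\frac{1-c}{1+(k-1)c}\Bigr)^n.
\]
Meanwhile $1-H_{nk}(U)/p(U)=(1-Z)^{nk}\to(1-c)^{nk}$. The ratio of total variation errors tends to $\theta_{k-1}(c)^n$, and $c=0$ again follows by taking a limit.\qed

\subsection{Proofs of the corollaries}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
Let $U$ be an upper set and $x\notin U$. By~\eqref{eq:densities}, both $\kI_k(x,U)$ and $\kB_k(x,U)$ are at most $\kA_k(x,U)$. Lemma~\ref{lem:block} with $c=0$ and Lemma~\ref{lem:nested} give $\kA_k(x,U)\le K^k(x,U)$. Since $\kA_k$ is both tapered and nested, Theorem~\ref{thm:comparison} proves~(i).

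In~(ii), $\kappa_j(r,s)=Z\alpha_j(s/r)/s=Z\alpha_j(r/s)/r$ is symmetric and nonincreasing in each argument. Also $P_j(x,U)\le q(U)=K(x,U)$, so Theorem~\ref{thm:comparison} applies with $L_j=K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:objective}]
The density $d\nu/dp=P_n\cdots P_1(Z/\rho)$ is at most $1/c$. Write it as $1+\xi$, so that $\KL(\nu\|p)=\E_p\zeta(\xi)$ with
\[
    \zeta(t)=(1+t)\log(1+t)-t=t^2\int_0^1\frac{1-s}{1+st}\,ds.
\]
For $-1\le t\le1/c-1$ and $0\le s<1$, considering each sign of $t$ shows that $1+s\Theta t\ge c(1+st)$. Thus $\zeta(\Theta t)\le\Theta^2\zeta(t)/c$. The first inequality in~\eqref{eq:main} now gives the constant $\Theta^2/c$, and the second gives $\Theta$.

For the last claim, fix a prefix $h$ and put $\ell_i(v)=\log\pi_i(v\mid h)-\sum_jw_j\log\pi_j(v\mid h)\in[-\delta,\delta]$. Under the local next-token law, $\E e^{\ell_i}=1/z(h)$. Hoeffding's lemma gives $-\log z(h)\le\E\ell_i+\delta^2/2$. Averaging with weights $w_i$ cancels the means, so $e^{-\delta^2/2}\le z(h)\le1$ and $e^{-T\delta^2/2}\le\rho\le1$.
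\end{proof}

\section{Extensions and limits}\label{app:limits}

\paragraph{Random schedules and averaged iterates.}
The proof of Theorem~\ref{thm:main} with $c=0$ gives $\nu\preceq H_M$. This remains true for a schedule with budget below $M$, because the identity kernel is tapered and satisfies~\eqref{eq:upward} against $K$. The order is preserved by mixing. By Lemma~\ref{lem:divergence}, MH therefore dominates every mixture of schedules with budget at most $M$. This includes block sizes drawn independently of the rollouts. It also includes averages of proposal-initialized i-SIR iterates after a burn-in, the device used for bias reduction by \citet{cardoso2022}.

\paragraph{Tapering cannot be dropped.}
Let $q$ be uniform on three responses with $\rho=(1,3,4)$. Then $p=(1/8,3/8,1/2)$ and
\[
    K=\begin{pmatrix}1/3&1/3&1/3\\1/9&5/9&1/3\\1/12&1/4&2/3\end{pmatrix}.
\]
Let $P_1$ be MH with all moves between the first two responses rejected, and let $P_2$ be MH with all moves between the last two rejected. Their acceptance functions equal $\min\{1,t\}$, except that they vanish on $\{3,1/3\}$ and $\{4/3,3/4\}$, respectively. Both kernels are $p$-reversible, are dominated by $K$ off the diagonal, and satisfy~\eqref{eq:upward} against $K$.

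The row vectors $e=(1/4,3/4,-1)$ and $e'=(1,-1,0)$ satisfy $eK=e/3$ and $e'K=2e'/9$. Direct calculation gives $qP_1=(9,11,16)/36$ and $qP_1P_2=(50,115,159)/324$, so
\[
    q-p=\frac{e+e'}6,\qquad qP_1P_2-p=\frac{e}{108}+\frac{35e'}{1296}.
\]
At budget $5$, it follows that
\[
    \|qP_1P_2K^2-p\|_{\rm TV}=\frac{167}{324^2}<\frac{216}{324^2}=\|H_5-p\|_{\rm TV}.
\]
Rejecting selected moves can thus bring the output closer to the target. \citet{holroyd2011} gives related examples for spin systems. The monotonicity assumptions in Theorem~\ref{thm:comparison} and Corollary~\ref{cor:hierarchy} are what exclude this behavior.

\end{document}
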